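# Exact Sample Complexity of the Basic Semidefinite Relaxation for Binary Compressed Sensing With Designed Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter determines how many noiseless measurements the basic (Shor) semidefinite relaxation needs to recover a filtered binary signal when the real measurement matrix can be designed freely. The relaxation can have a unique solution for all length-$N$ signals with at most $s$ ones if and only if the number of measurements is $M\ge\min\{s+1,\lceil N/2\rceil\}$. This is half, rounded up, of what the box relaxation needs. The converse also holds for typical sparse signals. For every matrix, the recovered fraction vanishes if $M\le s=o(\sqrt N)$, or if $M\le(1-\epsilon)s$ and $s=o(N)$. The design with $s+1$ rows has entries whose bit length is exponential in $s$, while $s+\lceil s/\log_2N\rceil$ rows suffice with polynomial bit length. For uniformly random binary signals, the optimal ratio $M/N$ is shown to lie between $1/4$ and $1/3$, compared with $1/2$ for the box relaxation.**

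***Index Terms*—Binary signals, Borsuk–Ulam theorem, compressed sensing, extreme compression, measurement matrix design, semidefinite relaxation.**

## I. Introduction

Most tractable decoders for binary compressed sensing replace $\{0,1\}^N$ by a convex set. The simplest choice is the box $[0,1]^N$, and its power is well understood. Its phase transitions are known for random matrices [1]–[4]. For every matrix, it needs about $N/2$ measurements to recover most binary signals [2], [5]. With the best matrix, it needs $\min\{2s+1,N\}$ measurements to recover all signals with at most $s$ ones.[^1]

The next standard choice is the semidefinite relaxation. It is widely used in multiuser and MIMO detection [7], and a relaxation of this type was proposed for binary compressed sensing in [8]. Tightness conditions for individual instances [9] and diversity guarantees for Gaussian channels [10] are available. Iterative semidefinite heuristics aimed at $M\le s$ have also appeared [11]. To our knowledge, however, the number of measurements that this relaxation needs under the best design has not been determined, even up to a constant factor.

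Sarangi and Pal [12] showed that a sequential decoder, designed jointly with its sampler, recovers every binary signal from one measurement. Their case for abandoning relaxations, continued in [13], is that no recovery guarantee was known for them in the "extreme compression" regime $M<s<N/2$. They also point out that it was unknown when the semidefinite program must return a rank-one solution for $M=1$. This leaves open whether the relaxation is inherently limited or has only been used with the wrong matrices.

**Our contributions:** We settle this question for the basic semidefinite relaxation.

1. Recovering all signals with at most $s$ ones takes exactly $\min\{s+1,\lceil N/2\rceil\}$ noiseless measurements when the dynamic range is unrestricted (Theorem 1). Design therefore gains a factor of two over the box, and no design reaches the regime $M\le s<N/2$.
2. With $M=1$, at most $2N$ of the $2^N$ signals are recovered (Theorem 2).
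3. For $s=o(N)$, recovering even a fixed fraction of the $s$-sparse signals takes $(1-o(1))s$ measurements, whatever the matrix (Theorem 4).
4. For uniformly random signals, $(1/3+\epsilon)N$ measurements suffice with column norms that differ by a factor $O_\epsilon(\sqrt{\log N})$ (Theorem 5). No matrix succeeds with $(1/4-\epsilon)N$ measurements. We do not close this gap.

The converses use the Borsuk–Ulam theorem and deleted joins [14]. The proof of Theorem 4 also borrows the multipartite stresses of Kalai, Nevo and Novik [15] and the idea of anisotropy in characteristic two from Papadakis and Petrotou [16]. It is closely related to the Grünbaum–Kalai–Sarkaria inequality, which Adiprasito proved for piecewise linear embeddings [17].

**Notations:** We write $[n]=\{1,\ldots,n\}$, and $\mathcal N(\mathbf A)$ is the kernel of $\mathbf A$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Scalar functions act on vectors entrywise. $\mathrm{Bin}(n,p)$ denotes a binomial random variable.

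[^1]: This is the classical neighborliness argument [6]. Any $M+1$ columns have a kernel vector with at most $(M+1)/2$ negative entries. Conversely, polynomials of degree at most $2s$ realize every sign pattern with at most $s$ minus signs.

## II. Exact Sample Complexity of the Semidefinite Relaxation

We use the model of [12]. A signal $\boldsymbol x_0\in\{0,1\}^N$ passes through a known nonzero filter $\boldsymbol h\in\mathbb R^L$ and is sampled as

$$\boldsymbol z=\mathbf\Phi\mathbf H\boldsymbol x_0=\mathbf A\boldsymbol x_0,\qquad \mathbf\Phi\in\mathbb R^{M\times P},\quad P=N+L-1,\quad M\ge1. \tag{1}$$

The convolution matrix $H_{p,j}=h_{p-j}$ has full column rank. Hence every $\mathbf A\in\mathbb R^{M\times N}$ can be realized, by $\mathbf\Phi=\mathbf A(\mathbf H^T\mathbf H)^{-1}\mathbf H^T$.

The basic semidefinite relaxation replaces $\boldsymbol x\boldsymbol x^T$ by a matrix variable:

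$$\text{find }(\boldsymbol x,\mathbf X)\quad\text{s.t.}\quad \mathbf X\succeq\boldsymbol x\boldsymbol x^T,\quad \operatorname{diag}\mathbf X=\boldsymbol x,\quad \mathbf A\boldsymbol x=\boldsymbol z,\quad \mathbf A\mathbf X=\boldsymbol z\boldsymbol x^T. \tag{SDP}$$

In terms of $\mathbf\Sigma=\mathbf X-\boldsymbol x\boldsymbol x^T$, the constraints are

$$\mathbf\Sigma\succeq0,\qquad \Sigma_{jj}=x_j(1-x_j),\qquad \mathbf A\boldsymbol x=\boldsymbol z,\qquad \mathbf A\mathbf\Sigma=0. \tag{2}$$

They imply $\boldsymbol x\in[0,1]^N$.

We say that (SDP) *recovers* $\boldsymbol x_0$ if $(\boldsymbol x_0,\boldsymbol x_0\boldsymbol x_0^T)$ is its only feasible point. We say that it *misses* $\boldsymbol x_0$ if some feasible point has a completely reversed bit, that is, $x_j=1-x_{0,j}$ for some $j$. All our converses establish this stronger form of failure.

**Theorem 1:** Let $\boldsymbol h\ne\mathbf 0$ and $0\le s\le N$. There is a sampler $\mathbf\Phi\in\mathbb R^{M\times P}$ for which (SDP) recovers every binary signal with at most $s$ ones if and only if

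$$M\ge\min\{s+1,\lceil N/2\rceil\}.$$

The two directions are proved in the next two subsections.

### A. A Converse for Every Measurement Matrix

A rank-one $\mathbf\Sigma$ lets each bit travel along a circle through $0$ and $1$. To use this, for $\boldsymbol y\in\mathbb R^N\setminus\{\mathbf 0\}$ put $\boldsymbol\varphi=\pi\boldsymbol y/\|\boldsymbol y\|_\infty$ and

$$\mu_j=\operatorname{sign}(\varphi_j)\frac{1-\cos\varphi_j}{2},\qquad \nu_j=\frac{\sin\varphi_j}{2},\qquad \Psi(\boldsymbol y)=(\mathbf A\boldsymbol\mu,\mathbf A\boldsymbol\nu)\in\mathbb R^{2M}. \tag{3}$$

The map $\Psi$ is continuous and odd.

**Lemma 1:** If $\Psi(\boldsymbol y)=\mathbf 0$, then (SDP) misses every $\boldsymbol x_0$ that equals $1$ where $y_j<0$ and equals $0$ where $y_j>0$.

*Proof:* Take $\boldsymbol x=\boldsymbol x_0+\boldsymbol\mu$ and $\mathbf\Sigma=\boldsymbol\nu\boldsymbol\nu^T$. Then $x_j=(1-\cos\varphi_j)/2$ if $x_{0,j}=0$, and $x_j=(1+\cos\varphi_j)/2$ if $x_{0,j}=1$. In both cases $x_j(1-x_j)=\nu_j^2$, so (2) holds. The bit is reversed at any coordinate with $|\varphi_j|=\pi$. ∎

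**Theorem 2:** The following hold for every $\mathbf A\in\mathbb R^{M\times N}$.

(a) If $N>2M$, then (SDP) misses a signal with at most $M$ ones.

(b) At most $2\sum_{k<2M}\binom{N-1}{k}$ signals are not missed.

*Proof:* Let $I\subset[N]$ have $2M+1$ elements. The unit vectors supported on $I$ form a sphere of dimension $2M$. By the Borsuk–Ulam theorem [14], the odd map $\Psi$ vanishes at some $\boldsymbol y$ on this sphere.

One of $\pm\boldsymbol y$ has at most $M$ negative entries. By Lemma 1, the indicator vector of those entries is missed. This proves (a).

Let $\mathcal F$ be the set of signals that are not missed. By Lemma 1, on every set of $2M+1$ coordinates some pattern is absent from $\mathcal F$. Moreover, $\mathcal F$ is closed under complementation, because (2) is preserved under $(\boldsymbol x_0,\boldsymbol x)\mapsto(\mathbf 1-\boldsymbol x_0,\mathbf 1-\boldsymbol x)$.

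It follows that $\mathcal F_0=\{\boldsymbol x_0\in\mathcal F:x_{0,N}=0\}$ cannot realize all patterns on a set $I'\subset[N-1]$ of size $2M$. Otherwise $\mathcal F$ would realize all patterns on $I'\cup\{N\}$. The Sauer–Shelah lemma [18] bounds the size of such a family by $\sum_{k<2M}\binom{N-1}{k}$. Since $|\mathcal F|=2|\mathcal F_0|$, (b) follows. ∎

The bound in (b) equals the number of signals that the box relaxation recovers from $2M$ generic measurements [2], [5]. For $M=1$ it is $2N$.

### B. Sampler Design Via Lacunary Vandermonde Matrices

Write $\sigma_j=1-2x_{0,j}\in\{\pm1\}$. We use a dual certificate of a standard kind (compare [9]).

**Lemma 2:** Suppose that $\boldsymbol u=\mathbf A^T\boldsymbol\lambda$ satisfies $\sum_j\sigma_ju_jv_j^2>0$ for all nonzero $\boldsymbol v\in\mathcal N(\mathbf A)$. Then (SDP) recovers $\boldsymbol x_0$.

*Proof:* Let $\mathbf X\succeq\boldsymbol x\boldsymbol x^T$ and $\operatorname{diag}\mathbf X=\boldsymbol x$. Put $\mathbf Y=\mathbf\Sigma+(\boldsymbol x-\boldsymbol x_0)(\boldsymbol x-\boldsymbol x_0)^T\succeq0$. Direct calculation gives $Y_{jj}=\sigma_j(x_j-x_{0,j})$, and therefore

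$$\operatorname{tr}\mathbf Y=\|\boldsymbol x-\boldsymbol x_0\|_1,\qquad \sum_j\sigma_ju_jY_{jj}=\boldsymbol\lambda^T\mathbf A(\boldsymbol x-\boldsymbol x_0). \tag{4}$$

At a feasible point, the second expression is zero and the range of $\mathbf Y$ lies in $\mathcal N(\mathbf A)$. Applying the hypothesis to the eigenvectors of $\mathbf Y$ gives $\mathbf Y=0$. ∎

The box relaxation needs $\sigma_ju_j>0$ for every $j$. An isolated one then costs two sign changes of $\boldsymbol u$. Lemma 2 allows the wrong sign at a coordinate, provided that some measurement forces every kernel vector to be small there. In the design below, a row can both contribute to $\boldsymbol u$ and control one such coordinate.

Fix an integer $1\le m\le M$ and a base $\rho\ge64$. Define

$$e_k=\begin{cases}m+k,&0\le k<m,\\ 2e_{k-m}+1,&k\ge m,\end{cases}\qquad A_{k,j}=\rho^{\,e_kj},\quad 0\le k<M,\ j\in[N]. \tag{5}$$

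For $m=1$ the exponents are $1,3,7,15,\ldots$. For every $m$ they increase strictly, and $e_k-e_{k-1}\ge2$ when $k\ge m$.

Let $\kappa(\boldsymbol x_0)$ be the smallest size of a set $T\subset[N]$ that meets every pair $\{j,j+1\}$ with $x_{0,j}\ne x_{0,j+1}$. The support is such a set, so $\kappa(\boldsymbol x_0)$ is at most the sparsity.

For noisy data we use the least-squares cost

$$Q(\boldsymbol x,\mathbf X)=\|\mathbf A\boldsymbol x-\boldsymbol z\|^2+\operatorname{tr}(\mathbf A\mathbf\Sigma\mathbf A^T),$$

which is affine in $(\boldsymbol x,\mathbf X)$.

**Theorem 3:** Let $\mathbf A$ be given by (5), and let $\kappa(\boldsymbol x_0)\le M-m$. Then (SDP) recovers $\boldsymbol x_0$. Moreover, if $\boldsymbol z=\mathbf A\boldsymbol x_0+\mathbf n$, then every $(\boldsymbol x,\mathbf X)$ with $\mathbf X\succeq\boldsymbol x\boldsymbol x^T$ and $\operatorname{diag}\mathbf X=\boldsymbol x$ satisfies

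$$\|\boldsymbol x-\boldsymbol x_0\|_1\le\frac{r+3r^2}{16},\qquad r=\sqrt{Q(\boldsymbol x,\mathbf X)}+\|\mathbf n\|. \tag{6}$$

*Proof:* Let $T=\{p_1<\cdots<p_\kappa\}$ attain $\kappa=\kappa(\boldsymbol x_0)$, and put $p_0=0$ and $p_{\kappa+1}=N+1$. The sign $\sigma_j$ is constant on each gap $p_i<j<p_{i+1}$. Call this constant $\varepsilon_i$, with $\varepsilon_i=1$ for an empty gap.

*Step 1: The certificate.* Put $f_i=e_{m-1+i}$ for $0\le i\le\kappa$. By (5),

$$f_i=2e_{i-1}+1,\qquad f_i-f_{i-1}\ge2\qquad(1\le i\le\kappa). \tag{7}$$

Define

$$g_i(j)=c_i\rho^{f_ij},\qquad c_0=1,\qquad c_i=c_{i-1}\rho^{-(f_i-f_{i-1})p_i}.$$

Let $g(j)=\max_ig_i(j)$ and $u_j=\sum_i\varepsilon_ig_i(j)$. Since $c_i\le\rho^{-2i}$, we have $\boldsymbol u=\mathbf A^T\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|\le2$. Also $g(j)\ge g_0(j)\ge64$.

Consecutive terms satisfy

$$g_i(j)/g_{i-1}(j)=\rho^{(f_i-f_{i-1})(j-p_i)}.$$

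Thus $g_i$ is the largest term on the $i$th gap, and $g_{i-1}$ and $g_i$ tie for the maximum at $p_i$. The other terms decrease by a factor of at least $\rho^2$ with each step away from the maximizing indices. With $\theta=2/(\rho^2-1)$, this gives

$$\sigma_ju_j\ge(1-\theta)g(j)\quad(j\notin T),\qquad |u_j|\le(2+\theta)g(j)\quad(j\in T).$$

For $\boldsymbol v\in\mathbb R^N$, put $w_j=\sqrt{g(j)}\,v_j$. Then

$$\sum_j\sigma_ju_jv_j^2\ge(1-\theta)\|\boldsymbol w\|^2-3\|\boldsymbol w_T\|^2. \tag{8}$$

*Step 2: Row $i-1$ controls coordinate $p_i$.* Define the $\kappa\times N$ matrix

$$W_{i,j}=\rho^{\,e_{i-1}(j-p_i)}\sqrt{g(p_i)/g(j)}.$$

Clearly $W_{i,p_i}=1$. For $j>p_i$ we have $g(j)\ge g_i(j)=g(p_i)\rho^{f_i(j-p_i)}$. For $j<p_i$ we have $g(j)\ge g_{i-1}(j)=g(p_i)\rho^{f_{i-1}(j-p_i)}$. By (7), $f_{i-1}+1\le2e_{i-1}=f_i-1$, so in both cases

$$W_{i,j}^2\le\rho^{-|j-p_i|}.$$

Hence $\mathbf W\boldsymbol w=\boldsymbol w_T+\mathbf E\boldsymbol w$, where all absolute row and column sums of $\mathbf E$ are at most $2\sum_{d\ge1}8^{-d}=2/7$. The column bound uses the fact that the $p_i$ are distinct. Therefore $\|\mathbf E\|\le2/7$.

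On the other hand,

$$(\mathbf W\boldsymbol w)_i=\sqrt{c_i\rho^{p_i}}\,(\mathbf A\boldsymbol v)_{i-1}.$$

Since $c_i\le\rho^{-2p_i}$, we get $\|\mathbf W\boldsymbol w\|\le\|\mathbf A\boldsymbol v\|$. It follows that

$$\|\boldsymbol w_T\|^2\le2\|\mathbf A\boldsymbol v\|^2+\tfrac{8}{49}\|\boldsymbol w\|^2.$$

Substitute this into (8), and use $1-\theta-24/49>1/2$ and $g\ge64$. For every $\boldsymbol v$,

$$\sum_j\sigma_ju_jv_j^2+6\|\mathbf A\boldsymbol v\|^2\ge32\|\boldsymbol v\|^2. \tag{9}$$

*Step 3: Recovery.* The noiseless claim follows from (9) and Lemma 2. In the noisy case, apply (9) to the eigenvectors of $\mathbf Y$ and use (4):

$$32\|\boldsymbol x-\boldsymbol x_0\|_1\le2\|\mathbf A(\boldsymbol x-\boldsymbol x_0)\|+6\operatorname{tr}(\mathbf A\mathbf Y\mathbf A^T).$$

By the triangle inequality,

$$\operatorname{tr}(\mathbf A\mathbf Y\mathbf A^T)=\|\mathbf A(\boldsymbol x-\boldsymbol x_0)\|^2+\operatorname{tr}(\mathbf A\mathbf\Sigma\mathbf A^T)\le r^2.$$

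This proves (6). ∎

*Proof of Theorem 1:* If $M<\min\{s+1,\lceil N/2\rceil\}$, then $M\le s$ and $2M<N$. Theorem 2(a) then rules out every sampler.

Theorem 3 with $m=1$ shows that $s+1$ measurements suffice.

To attain $\lceil N/2\rceil$, measure $x_{2k-1}+2x_{2k}$ for each $k\le N/2$, and also $x_N$ if $N$ is odd. A kernel vector has $(v_{2k-1},v_{2k})=\eta_k(2,-1)$, and $v_N=0$ if $N$ is odd. With $\lambda_k=\sigma_{2k-1}$, the sum in Lemma 2 equals $\sum_k(4\pm2)\eta_k^2$, which is positive unless $\boldsymbol v=\mathbf 0$. Finally, adding rows cannot destroy recovery. ∎

### C. Remarks on Dynamic Range and Other Relaxations

*Precision.* If $k=qm+l$ with $0\le l<m$, then $e_k+1=2^q(m+l+1)$. For $\rho=64$ and $m=1$, the design with $s+1$ rows therefore has integer entries of $O(N2^s)$ bits. For $s\ge1$, $N\ge2$ and $m=\lceil s/\log_2N\rceil$, the design with $s+m$ rows has entries of $O(N^3)$ bits.

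By (6), rounding returns $\boldsymbol x_0$ whenever $r\le1$. Minimizing $Q$ to constant additive accuracy is thus enough, and the second design is decoded in polynomial time. The purpose of (5) is to establish the power of the relaxation. If the decoder is also free to be chosen, the scheme of [12] is more economical.

*The filter.* The sampler $\Phi_{k,p}=\rho^{e_kp}$ produces the rows of (5) multiplied by $\sum_lh_l\rho^{e_kl}$. In the noiseless setting, this one sampler serves every filter for which these $M$ numbers are nonzero.

*Linear objectives.* Suppose that a fixed function $\boldsymbol c^T\boldsymbol x$, such as the $\ell_1$ norm, is minimized over the feasible set of (SDP). Appending $\boldsymbol c^T$ to $\mathbf A$ shows that our converses hold with $M+1$ in place of $M$, because the competing point then has the same cost as $\boldsymbol x_0$. In particular, recovery of all signals with at most $s$ ones remains impossible for $M<s<N/2$.

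*Stronger decoders.* The converses do not cover nonconvex post-processing or additional inequalities. Suppose, for example, that the Sherali–Adams constraints [19]

$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}$$

are added to (SDP). They imply $|Y_{ij}|\le Y_{ii}$. Take the single row $\boldsymbol a^T=(1,2,4,\ldots)$, which is superincreasing like the design in [12]. If $i$ were the largest index with $Y_{ii}>0$, then $|(\boldsymbol a^T\mathbf Y)_i|\ge Y_{ii}>0$, contradicting feasibility. So this strengthened program recovers every signal from one measurement.

## III. Recovery of Typical Signals

Theorem 2(a) exhibits one sparse signal that is missed. We now ask whether a design can save measurements by giving up some of the signals.

### A. A Sharp Threshold for Sparse Signals

The next lemma turns the topological obstruction into linear algebra. Its proof is in the Appendix. Let $\mathbb K=\mathbb F_2(t_1,\ldots,t_N)$ be the field of rational functions with one indeterminate for each coordinate.

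**Lemma 3:** Let $\mathbf A\in\mathbb R^{M\times N}$, and let $\{j_0\},J_1,\ldots,J_M$ be disjoint subsets of $[N]$. Let $\mathcal G\subset J_1\times\cdots\times J_M$. Suppose that for each $\alpha\in\mathcal G$, some signal that is not missed equals $1$ at $\alpha_1,\ldots,\alpha_M$ and equals $0$ on the rest of $\{j_0\}\cup J_1\cup\cdots\cup J_M$. Then every function $\mathcal G\to\mathbb K$ has the form

$$\alpha\mapsto\sum_{i=1}^M\bigl(F_i(\alpha)+t_{\alpha_i}F_i'(\alpha)\bigr), \tag{10}$$

where $F_i$ and $F_i'$ do not depend on $\alpha_i$.

**Theorem 4:** Let $1\le M\le s<N/2$ and $n=\lfloor(N-1)/s\rfloor$. For every $\mathbf A\in\mathbb R^{M\times N}$, the fraction of signals with exactly $s$ ones that are not missed is at most

$$\mathbb P\bigl(\mathrm{Bin}(s,1-2/n)<M\bigr)\le\frac{2s}{n(s-M+1)}. \tag{11}$$

*Proof:* Choose an index $j_0$ and sets $J_1,\ldots,J_s$ of size $n$, all disjoint, uniformly at random. Picking one uniform element from each $J_i$ produces a uniform $s$-subset of $[N]$. It therefore suffices to fix these sets and bound $|\mathcal F|/n^s$, where $\mathcal F\subset J_1\times\cdots\times J_s$ consists of the tuples whose indicator vectors are not missed.

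By Lagrange interpolation, the functions $\mathcal F\to\mathbb K$ are spanned by the monomials

$$\alpha\mapsto\prod_{i=1}^st_{\alpha_i}^{k_i},\qquad 0\le k_i<n.$$

Call an exponent *large* if it is at least $2$.

Suppose that a monomial has at least $M$ large exponents. Select $M$ of them, and apply Lemma 3 to the projection of $\mathcal F$ onto those $M$ factors. After interpolating $F_i$ and $F_i'$, the selected part of the monomial becomes, on $\mathcal F$, a linear combination of monomials in the same $M$ variables. Each of these has an exponent equal to $0$ or $1$.

This substitution strictly lowers the number of large exponents. By induction, the monomials with fewer than $M$ large exponents span all functions on $\mathcal F$. Comparing dimensions gives

$$|\mathcal F|\le\sum_{k<M}\binom sk(n-2)^k2^{s-k}.$$

Dividing by $n^s$ yields the left side of (11). That probability equals $\mathbb P(\mathrm{Bin}(s,2/n)\ge s-M+1)$, and Markov's inequality completes the proof. ∎

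For $s=o(\sqrt N)$, the transition is exactly one measurement wide. Some matrix with $s+1$ rows recovers all $s$-sparse signals, while every matrix with $s$ rows misses almost all of them. For any $s=o(N)$, the bound (11) tends to zero when $M\le(1-\epsilon)s$.

### B. Dense Signals From $N/3$ Measurements

Now let $\boldsymbol x_0$ be uniform on $\{0,1\}^N$. By Theorem 2(b), the probability of recovery is at most $\mathbb P(\mathrm{Bin}(N-1,1/2)<2M)$. This is exponentially small for $M\le(1/4-\epsilon)N$.

Rescaling columns cannot help the box relaxation, but it does help (SDP). Two gain levels are enough to pass the threshold $N/2$.

**Theorem 5:** Fix $\epsilon>0$, and let $(1/3+\epsilon)N\le M<N$. Let

$$\mathbf A=[\,\gamma\mathbf I_M\ \ \mathbf G\,],\qquad \gamma=64\epsilon^{-1}\sqrt{N\ln N},$$

where $\mathbf G\in\mathbb R^{M\times(N-M)}$ has independent standard Gaussian entries. For each fixed $\boldsymbol x_0$, (SDP) recovers $\boldsymbol x_0$ with probability $1-o(1)$ as $N\to\infty$. The error term is uniform in $\boldsymbol x_0$.

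*Proof:* Put $n=N-M$, and let $\mathbf S$ be the diagonal matrix of the last $n$ signs $\sigma_j$. Then $\mathbf G\mathbf S$ is again standard Gaussian.

Gordon's inequality [20] states that for a closed subset $\Omega$ of the unit sphere with Gaussian width $w(\Omega)$,

$$\min_{\boldsymbol y\in\Omega}\|\mathbf G\mathbf S\boldsymbol y\|\ge\sqrt{M-1}-w(\Omega)-t$$

with probability at least $1-e^{-t^2/2}$. The nonnegative unit vectors have width at most $\sqrt{n/2}$, and $\sqrt M-\sqrt{n/2}\ge\epsilon\sqrt N$. With probability $1-o(1)$, we therefore have $\|\mathbf G\mathbf S\boldsymbol y\|\ge\epsilon/2$ for all $\boldsymbol y\ge0$ with $\|\boldsymbol y\|_1=1$.

On this event, let $\boldsymbol\lambda$ be the unit vector pointing toward the point of least norm in the convex hull of the columns of $\mathbf G\mathbf S$. Then $\boldsymbol u=\mathbf A^T\boldsymbol\lambda$ satisfies $\sigma_ju_j\ge\epsilon/2$ for $j>M$.

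By rotational invariance, $\boldsymbol\lambda$ is uniform on the sphere. Hence, with probability $1-o(1)$, we also have $\|\boldsymbol\lambda\|_\infty\le4\sqrt{(\ln N)/N}$ and $\|\mathbf G\|\le2\sqrt N$.

Every kernel vector has the form $\boldsymbol v=(-\mathbf G\boldsymbol v'/\gamma,\ \boldsymbol v')$. Consequently,

$$\sum_j\sigma_ju_jv_j^2\ge\left(\frac\epsilon2-\frac{\|\boldsymbol\lambda\|_\infty\|\mathbf G\|^2}{\gamma}\right)\|\boldsymbol v'\|^2\ge\frac\epsilon4\|\boldsymbol v'\|^2,$$

and Lemma 2 applies. ∎

Averaging over $\boldsymbol x_0$ shows that a typical draw of this matrix recovers all but a vanishing fraction of $\{0,1\}^N$.

## IV. Conclusion

With an optimally designed real sampler, the basic semidefinite relaxation needs exactly $\min\{s+1,\lceil N/2\rceil\}$ noiseless measurements to recover all binary signals with at most $s$ ones. This halves the requirement of the box relaxation and stops at the boundary of extreme compression. For sublinear sparsity, the same boundary holds to first order for typical signals. Two questions remain open: the optimal ratio for uniformly random signals, which lies in $[1/4,1/3]$, and whether exactly $s+1$ measurements can be attained with entries of polynomial bit length.

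## Appendix
## Proof of Lemma 3

Suppose that the functions (10) form a proper subspace of $\mathbb K^{\mathcal G}$. Then some nonzero $\omega:\mathcal G\to\mathbb K$ annihilates all of them. Extend $\omega$ by zero to $J_1\times\cdots\times J_M$. For every $i$ and every choice of the other indices,

$$\sum_{\alpha_i\in J_i}\omega_\alpha=0,\qquad \sum_{\alpha_i\in J_i}\omega_\alpha t_{\alpha_i}=0. \tag{12}$$

We will use $\omega$ to build a cycle on which $\Psi$ must vanish. Order the coordinates so that $j_0<J_1<\cdots<J_M$, and let $\boldsymbol\delta_j$ denote the standard basis vectors of $\mathbb R^N$.

*Step 1: A complex without zeros.* For $\alpha,\beta\in\mathcal G$ with $\alpha_i\ne\beta_i$ for all $i$, let $[\alpha,\beta]$ be the simplex with vertices

$$-\boldsymbol\delta_{\alpha_1},\ldots,-\boldsymbol\delta_{\alpha_M},\ \boldsymbol\delta_{\beta_1},\ldots,\boldsymbol\delta_{\beta_M}.$$

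Let $[\alpha,\beta,\pm]$ be the $2M$-dimensional simplex obtained by adding the vertex $\pm\boldsymbol\delta_{j_0}$. The union $\Delta$ of these simplices avoids the origin. It is centrally symmetric, since $-[\alpha,\beta,+]=[\beta,\alpha,-]$.

The signal associated with $\alpha$ equals $1$ at each $\alpha_i$, and equals $0$ at $j_0$ and at each $\beta_i$. It is not missed, so by Lemma 1, $\Psi$ has no zero on $[\alpha,\beta,+]$. Thus $\Psi/\|\Psi\|$ is an odd map from $\Delta$ to $S^{2M-1}$.

Let $\chi\in H^1(\Delta/\pm;\mathbb F_2)$ be the class of the double cover $\Delta\to\Delta/\pm$. The odd map exhibits $\chi$ as a pullback from $\mathbb{RP}^{2M-1}$. Therefore

$$\chi^{2M}=0. \tag{13}$$

*Step 2: A cycle.* Put

$$\Gamma(\alpha,\beta)=\omega_\alpha\omega_\beta\prod_{i=1}^M(t_{\alpha_i}+t_{\beta_i}).$$

This expression is symmetric in $\alpha$ and $\beta$. In characteristic two, it vanishes whenever $\alpha_i=\beta_i$ for some $i$. Define the chains

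$$C'=\sum_{\alpha,\beta}\Gamma(\alpha,\beta)[\alpha,\beta],\qquad C=\sum_{\alpha,\beta}\Gamma(\alpha,\beta)[\alpha,\beta,+].$$

Consider a face obtained by deleting the negative vertex in $J_i$. Its coefficient in $\partial C'$ is a multiple of $\sum_{\alpha_i}\omega_\alpha(t_{\alpha_i}+t_{\beta_i})$, which is zero by (12). The same holds when a positive vertex is deleted. Hence $\partial C'=0$, and since $C$ is the cone over $C'$, we get $\partial C=C'$.

In $\Delta/\pm$, the distinct simplices $[\alpha,\beta]$ and $[\beta,\alpha]$ are identified, and their equal coefficients cancel. The image $\bar C$ of $C$ is therefore a $2M$-cycle with coefficients in $\mathbb K$.

*Step 3: Evaluating $\chi^{2M}$ on the cycle.* The class $\chi$ is also the pullback of the generator of $H^1(\mathbb{RP}^{N-1};\mathbb F_2)$. So $\langle\chi^{2M},\bar C\rangle$ is the weighted number of intersections of $\bar C$ with any projective subspace of codimension $2M$ in general position.

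Use the kernel of an ordinary Vandermonde matrix with $2M$ rows and increasing nodes. On any $2M+1$ coordinates, this kernel is spanned by one vector whose entries are nonzero and alternate in sign. It therefore avoids all faces of dimension less than $2M$. It meets $[\alpha,\beta,+]$, once and transversally, exactly when the signs of the vertices alternate. The first sign is $+$, so this happens exactly when $\alpha_i<\beta_i$ for all $i$. Hence

$$\langle\chi^{2M},\bar C\rangle=\sum_{\alpha,\beta:\ \alpha_i<\beta_i\ \forall i}\omega_\alpha\omega_\beta\prod_{i=1}^M(t_{\alpha_i}+t_{\beta_i}). \tag{14}$$

*Step 4: The value is nonzero.* Let

$$U_i=\Bigl\{\xi\in\mathbb K^{J_i}:\ \sum_j\xi_j=\sum_j\xi_jt_j=0\Bigr\}.$$

Condition (12) says that $\omega\in U_1\otimes\cdots\otimes U_M$. On $U_i$, define the bilinear forms

$$b_i(\xi,\eta)=\sum_{j<k}\xi_j\eta_k(t_j+t_k),\qquad d_i(\xi,\eta)=\sum_j\xi_j\eta_jt_j.$$

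The form $b_i$ is symmetric, because

$$b_i(\xi,\eta)+b_i(\eta,\xi)=\sum_{j,k}\xi_j\eta_k(t_j+t_k)=0.$$

In addition,

$$b_i(\xi,\xi)=\sum_j\xi_jt_j\sum_{k\ne j}\xi_k=\sum_j\xi_j^2t_j=d_i(\xi,\xi).$$

The forms $b=\bigotimes_ib_i$ and $d=\bigotimes_id_i$ are thus symmetric. In characteristic two, this makes the maps $\zeta\mapsto b(\zeta,\zeta)$ and $\zeta\mapsto d(\zeta,\zeta)$ additive. They agree on pure tensors, so they agree everywhere.

The right side of (14) is $b(\omega,\omega)$. Therefore

$$\langle\chi^{2M},\bar C\rangle=d(\omega,\omega)=\sum_\alpha\omega_\alpha^2\,t_{\alpha_1}\cdots t_{\alpha_M}. \tag{15}$$

After clearing denominators, we may assume that every $\omega_\alpha$ is a polynomial over $\mathbb F_2$. Its square then has only even exponents. In each monomial of the summand indexed by $\alpha$, the variables with odd exponent are exactly $t_{\alpha_1},\ldots,t_{\alpha_M}$. Different summands therefore cannot cancel. Since $\omega\ne0$, the sum (15) is nonzero, which contradicts (13). ∎

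## References

[1] M. Stojnic, "Recovery thresholds for $\ell_1$ optimization in binary compressed sensing," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010, pp. 1593–1597.

[2] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[3] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," *Eur. J. Oper. Res.*, vol. 214, no. 1, pp. 27–30, 2011.

[4] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," *Linear Algebra Appl.*, vol. 532, pp. 570–613, 2017.

[5] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[6] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Nat. Acad. Sci.*, vol. 102, 2005.

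[7] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Process. Mag.*, vol. 27, no. 3, 2010.

[8] S. M. Fosson and M. Abuabiah, "Recovery of binary sparse signals from compressed linear measurements via polynomial optimization," *IEEE Signal Process. Lett.*, vol. 26, no. 7, pp. 1070–1074, 2019.

[9] J. Jaldén, C. Martin, and B. Ottersten, "Semidefinite programming for detection in linear systems: Optimality conditions and space-time decoding," in *Proc. IEEE Int. Conf. Acoust., Speech Signal Process.*, 2003.

[10] J. Jaldén and B. Ottersten, "The diversity order of the semidefinite relaxation detector," *IEEE Trans. Inf. Theory*, vol. 54, no. 4, 2008.

[11] E. Abay, B. Gulbahar, and F. Alagoz, "Binary signal recovery in undersampling: Iterative SDP with majority voting and successive interference cancellation," 2026, arXiv:2606.30100.

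[12] P. Sarangi and P. Pal, "Measurement matrix design for sample-efficient binary compressed sensing," *IEEE Signal Process. Lett.*, vol. 29, 2022, doi: 10.1109/LSP.2022.3179230.

[13] P. Sarangi, R. Hattori, T. Komiyama, and P. Pal, "Super-resolution with binary priors: Theory and algorithms," 2023, arXiv:2301.01724.

[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Berlin, Germany: Springer, 2003.

[15] G. Kalai, E. Nevo, and I. Novik, "Bipartite rigidity," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[16] S. A. Papadakis and V. Petrotou, "The characteristic 2 anisotropicity of simplicial spheres," 2020, arXiv:2012.09815.

[17] K. Adiprasito, "Combinatorial Lefschetz theorems beyond positivity," 2018, arXiv:1812.10454.

[18] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.

[19] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

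[20] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317. Berlin, Germany: Springer, 1988.
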